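# A Short Proof of Ljung's Separation Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The separation theorem of Ljung (1974) concerns recursive stochastic algorithms with Lipschitz continuous corrections and gains that tend to zero and have infinite sum. Suppose that recursive averages of the corrections at fixed arguments, and of their Lipschitz constants, converge. Suppose also that the estimates return infinitely often to a compact set attracted by an asymptotically stable point of the averaged ordinary differential equation (ODE). Then the estimates converge to that point with probability one.

A self-contained proof of about one page is given. It estimates a single scalar, the distance from a solution of the ODE to a set of cluster points. No Lyapunov function, interpolated path or uniform approximation of trajectories is needed.

As usual, the stable point is understood to be interior to the set where the ODE is defined, and the solutions are understood to stay in the region of Lipschitz continuity. Two examples show that neither convention can be dropped.

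## TABLE OF CONTENTS.

1. The Algorithm
2. Classification of Earlier Proofs
3. The Separation Theorem
4. Summary and Discussion
5. References

Appendix A. Proof of Theorem 3.1

## 1. THE ALGORITHM.

Many methods of estimation and adaptive control update a vector of estimates according to

$$x_n=x_{n-1}+\gamma_nQ_n(x_{n-1},e_n),\qquad x_n\in R^m. \tag{1.1}$$

Here the $e_n$ are random disturbances, and the gains $\gamma_n$ are positive scalars that may also be random. The main result of Ljung (1974), his Theorem 3.1, gives conditions for convergence with probability one (w.p.1). It assumes no independence, moments or square summable gains. It does not assume that the estimates are bounded, only that they visit a compact set infinitely often (i.o.).

This paper gives a simpler proof in the same generality. Chapter 2 reviews the known methods. Chapter 3 explains the idea and states the theorem, and Chapter 4 compares the proof with the earlier ones. The proof itself is in Appendix A.

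## 2. CLASSIFICATION OF EARLIER PROOFS.

Proofs of theorems of this type fall mainly into two classes. They are described below, followed by the sources of the present argument.

### 2.1. Lyapunov Function Proofs.

Ljung (1974) obtains a smooth Lyapunov function from a converse stability theorem. He expands it to second order along the estimates and then studies minimal cluster points and upcrossings. The trajectory-subsequence method of Chen (2002) is related, but takes the Lyapunov function as given.

There are more direct proofs under more special assumptions. The elementary proof of Kulkarni and Horn (1996) treats additive noise under a sign condition on the inner product of the mean correction and the error. Vidyasagar (2023) combines converse Lyapunov theory with martingale noise and global stability.

### 2.2. Tracking Proofs.

The standard method is to show that the interpolated estimates follow solutions of the ODE uniformly on finite time intervals. This is done with the Arzelà–Ascoli theorem (Kushner and Clark (1978), Kushner and Yin (2003)) or with a discrete Gronwall inequality (Benaïm (1999), Borkar (2008)). Liu, Chen and Zhang (2025) use the first route with noise-dependent Lipschitz constants, as in the theorem below. These are the simplest proofs known to the author that handle a general asymptotically stable point.

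Bianchi and Rios-Zertuche (2021) avoid tracking by means of closed measures. Their result concerns the essential accumulation points of bounded sequences with martingale noise.

### 2.3. Sources of the Present Proof.

Several ingredients are borrowed, although all are proved here.

- The countable dense set, and the freezing of the argument of $Q_n$, come from Ljung (1974). Lemma A.1 is a cruder form of his lemma with the same number.
- Finding the stable point among the cluster points and then excluding excursions from it is the plan of Ljung (1974) and of Kushner and Clark (1978).
- Invariance of the cluster set of a bounded sequence of estimates is known as a consequence of tracking; see Benaïm (1996).
- Proving invariance of a closed set by estimating the distance to it is the method of Bony (1969) and Brezis (1970) for the theorem of Nagumo (1942). Aubin (1999) discusses related results on limits of viable sets.

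The contribution is to apply the distance argument directly to the recursion, and to the cluster points of a selected set of indices. One lemma then serves both stages of the plan, and tracking becomes unnecessary.

## 3. THE SEPARATION THEOREM.

Section 3.1 describes the idea informally. Section 3.2 states the theorem, and Section 3.3 shows why its stability condition must be read as it is.

### 3.1. An Informal Description.

Let $S$ be the set of cluster points of the estimates, and let $u$ solve the averaged ODE. Suppose that the estimates come within $\rho$ of $u(t)$ infinitely often. Follow each such visit until the gains add up to a small number $h$. The estimates and the solution then make the same displacement, up to an error of order $\rho h$.

The distance from $u(t)$ to $S$ can therefore grow at most exponentially. If it starts at zero, it remains zero. Since $u(t)$ tends to the stable point, that point belongs to $S$.

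The same reasoning applies when only the indices of escapes from the stable point are retained. The stable point would then be a cluster point of the escapes, which by their definition keep away from it.

### 3.2. Statement.

**Theorem 3.1 (Ljung).** Consider (1.1). Let $D\subset E\subset D^0\subset R^m$, with $D$ compact and $D^0$ open. Suppose that

$$|Q_n(x,e)-Q_n(y,e)|\le K_n(e)\,|x-y|,\qquad x,y\in D^0,$$

and that $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$ w.p.1. Starting from $z_0(x)=0$ and $r_0=0$, put

$$z_n(x)=z_{n-1}(x)+\gamma_n[Q_n(x,e_n)-z_{n-1}(x)], \tag{3.1}$$

$$r_n=r_{n-1}+\gamma_n[K_n(e_n)-r_{n-1}]. \tag{3.2}$$

Assume the following.

a) For each $x\in E$, $z_n(x)$ converges w.p.1 to a limit $f(x)$. Also $r_n$ converges w.p.1 to a limit $r$.

b) W.p.1, $x_n\in D$ i.o.

c) An interior point $x^*$ of $E$ is an asymptotically stable stationary point of

$$\dot u=f(u),\qquad u\in E, \tag{3.3}$$

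and the solution from each point of $D$ exists for all $t\ge0$ and tends to $x^*$.

Then $x_n\to x^*$ w.p.1. □

Appendix A contains the proof.

**Remark 1.** The set $E$ names the domain of $f$. Ljung imposes a) on $D$, but his stability condition refers to a domain of attraction containing $D$, where $f$ must also be defined. The choice $E=D$ gives his noise condition literally. A larger $E$ allows solutions to leave $D$. The theorem covers both readings.

**Remark 2.** As in the original, $f$ and $x^*$ may be random, in which case c) is required w.p.1. The proof treats one realization at a time, so it also applies when $Q_n$ contains a random matrix factor. This is Ljung's Corollary 1. His Corollary 2, on several stationary points, is not considered here.

### 3.3. Two Examples.

Condition c) spells out two conventions: $f$ is defined around $x^*$, and the solutions stay in $D^0$. Without either of them the theorem is false, even for deterministic algorithms. The examples are not used in the proof.

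**Example 3.1 – A stationary point on the boundary.** Take $D=E=[-1,0]$, $D^0=R$, $\gamma_n=1/n$, $x_0=0$ and

$$Q_n(x)=\max(-x,0)+s_n[\max(x,0)+1/n],\qquad s_n=\pm1.$$

Then $K_n=1$ and $f(x)=-x$ on $D$, whatever the signs. Use $s_n=1$ until $x_n\ge1$, then $s_n=-1$ until $x_n\le0$, and repeat.

In the first phase, $nx_n$ increases by $1/n$ per step until it is positive, and after that $x_n\ge(1+1/n)x_{n-1}$. In the second phase, $nx_n$ decreases by $1/n$ per step. Every phase therefore ends, and the second ends in $[-1/n^2,0]\subset D$. Thus b) holds, but $x_n\ge1$ i.o. □

**Example 3.2 – Solutions that leave $D^0$.** In the complex plane take $D=\{|x|\le1\}\cup[4,5]$, and let $D^0$ be the complement of $[2,3]$. Let $\gamma_n=1/(n+10)$, $x_0=4$ and $Q_n(x)=-x$, with one exception. Whenever $x_{n-1}\in[2,3]$, change the single value $Q_n(x_{n-1})$ so that $x_n\in[4,5]$.

From there the estimates decrease along the real axis until they meet $[2,3]$ again. Choose each restart so that they meet it at a new point; this excludes only countably many choices. At each $x$ at most one value $Q_n(x)$ has been changed, so $z_n(x)\to-x$ everywhere. Moreover $K_n=1$ on $D^0$, the ODE is globally asymptotically stable, and b) holds. Nevertheless $x_n\ge2$ for all $n$. □

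## 4. SUMMARY AND DISCUSSION.

Compared with Ljung's proof, the converse stability theorem, the Taylor expansion with its choices of constants, and the search for a minimal cluster point have been removed.

A tracking proof of Theorem 3.1 has to carry the averaging in a) from fixed arguments over to a moving argument. It must then compare whole paths with solutions, either by extracting and identifying a limit function or by a discrete Gronwall inequality with random coefficients. Since the estimates may be unbounded, these steps must also be localized.

In Appendix A each use of the averaging involves one fixed point and one short interval. No paths are constructed and no errors are summed over a partition. The role of Gronwall's inequality is played by an exponential radius, and localization is an induction inside one ball. Once the realization is fixed, not even the continuity of $f$ is used.

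The saving comes from proving only what convergence requires. The argument does not give the uniform approximation of trajectories that the tracking proofs provide.

## APPENDIX A.

### Proof of Theorem 3.1.

The argument $e_n$ is suppressed. Put $\tau_n=\gamma_1+\dots+\gamma_n$, and let $B(a,R)$ denote the closed ball with centre $a$ and radius $R$.

Choose a countable dense subset of $E$. Fix a realization for which $z_n$ converges on this subset and the remaining assumptions hold. Such realizations have probability one. For $x,y\in E$, the number $v_n=|z_n(x)-z_n(y)|-r_n|x-y|$ satisfies $v_n\le(1-\gamma_n)v_{n-1}$ as soon as $\gamma_n\le1$. Since $\sum\gamma_n=\infty$,

$$\limsup_{n\to\infty}|z_n(x)-z_n(y)|\le r|x-y|.$$

Hence $z_n(x)$ is a Cauchy sequence for every $x\in E$, and its limit $f$ is Lipschitz continuous. (If a nonrandom $f$ is prescribed in a), the same inequality shows that it is Lipschitz continuous, so it agrees with this limit throughout $E$.) The rest of the proof is deterministic.

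**Lemma A.1.** Let $a\in E$ and $B(a,R)\subset D^0$. If $j\ge n$, $\tau_j-\tau_n\le1$ and $x_n,\dots,x_{j-1}\in B(a,R)$, then

$$|x_j-x_n-(\tau_j-\tau_n)f(a)|\le rR\,(\tau_j-\tau_n)+o(1), \tag{A.1}$$

where $o(1)\to0$ as $n\to\infty$, uniformly in $j$.

*Proof.* Summing (3.1) over $n<k\le j$ gives

$$\sum\gamma_kQ_k(a)=z_j(a)-z_n(a)+\sum\gamma_kz_{k-1}(a)=(\tau_j-\tau_n)f(a)+o(1).$$

In the same way (3.2) gives $\sum\gamma_kK_k=(\tau_j-\tau_n)r+o(1)$. Finally, $x_j-x_n=\sum\gamma_kQ_k(x_{k-1})$ differs from $\sum\gamma_kQ_k(a)$ by at most $R\sum\gamma_kK_k$. □

**Lemma A.2.** Let $G\subset D^0$ be open, and let $N$ be a set of indices such that

$$n\in N\ \text{ and }\ x_n\in G\quad\Longrightarrow\quad n+1\in N. \tag{A.2}$$

Let $S$ be the closed set of cluster points of $\{x_n\}_{n\in N}$. If $u:[0,\infty)\to G\cap E$ solves (3.3) and $u(0)\in S$, then $u(T)\in S$ for every $T>0$.

*Proof.* Put $\rho(t)=\eta\, e^{(2r+1)t}$, where $\eta>0$ is so small that $B(u(t),2\rho(t))\subset G$ for $0\le t\le T$. Let $t$ be the last time in $[0,T]$ at which

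$$\operatorname{dist}(u(t),S)\le\rho(t).$$

It is enough to show that $t=T$, since $\eta$ can be taken arbitrarily small.

Suppose that $t<T$, and write $a=u(t)$ and $\rho=\rho(t)$. Since $\dot u(t)=f(a)$, there is an $h$ with $0<h\le\min(1,T-t)$ such that

$$h\,(|f(a)|+2r\rho)<\rho,\qquad |u(t+h)-a-hf(a)|\le\rho h.$$

Let $n\to\infty$ through indices in $N$ with $|x_n-a|\le\rho+o(1)$. Let $p=p(n)$ be the last index with $\tau_p-\tau_n\le h$. Then $\tau_p-\tau_n\to h$.

For large $n$, all of $x_n,\dots,x_p$ lie in $B(a,2\rho)$. Indeed $x_n$ does, and if $x_n,\dots,x_{j-1}$ do and $j\le p$, then (A.1) gives

$$|x_j-a|\le\rho+h\,(|f(a)|+2r\rho)+o(1)<2\rho.$$

Hence $p\in N$ by (A.2). Using (A.1) once more,

$$
\begin{aligned}
|x_p-u(t+h)|&\le|x_n-a|+|x_p-x_n-hf(a)|+|a+hf(a)-u(t+h)|\\
&\le\rho+2r\rho h+\rho h+o(1)\;\le\;\rho(t+h)+o(1).
\end{aligned}
$$

The points $x_p$ therefore have a cluster point, which belongs to $S$, within $\rho(t+h)$ of $u(t+h)$. This contradicts the choice of $t$. □

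The theorem follows from two applications of Lemma A.2.

*Step 1: $x^*$ is a cluster point.* Take $G=D^0$, and let $N$ contain all indices. By b), $S$ contains a point of $D$. The solution from that point stays in $S$ by Lemma A.2, and tends to $x^*$ by c). Since $S$ is closed, $x^*\in S$.

*Step 2: $x_n\to x^*$.* Otherwise there is an open ball $G\subset E$, centred at $x^*$, such that $x_n\notin G$ i.o. By asymptotic stability there is a ball $B=B(x^*,\delta)\subset G$ from which all solutions stay in $G$ and tend to $x^*$.

Now let $N$ be the set of indices $n$ for which the sequence $x_n,x_{n+1},\dots$ has a term outside $G$ before it has any term in $B$. Then (A.2) holds. Also $x^*\notin S$, because $x_n\notin B$ for $n\in N$.

By Step 1 the estimates are in $B$ i.o., and they are outside $G$ i.o. Taking the last visit to $B$ before a visit outside $G$ gives infinitely many $n$ with $x_n\in B$ and $n+1\in N$. Along these $n$, (A.1) with $a=x^*$, $R=\delta$ and $j=n+1$ shows that $x_{n+1}-x_n\to0$. Hence $S$ contains a point of $B$.

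The solution from that point stays in $S$ by Lemma A.2 and tends to $x^*$. Thus $x^*\in S$, a contradiction. □
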